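# Execution Models and Well-Founded Models: A Short Proof of the Equivalence Theorem for CP-logic

Claude

*Autonomous unpublished manuscript*

## Abstract

A theory in CP-logic can be read as a description of a causal process or as a random logic program. Vennekens, Denecker and Bruynooghe showed that these readings agree for every finite theory that has an execution model in the given context. Each program that can be drawn from such a theory has a two-valued well-founded model, and this model is distributed like the final state of the process.

We give a short proof of their theorem in its original generality, including negation, first-order bodies, causal cycles and exogenous predicates. The original proof converts every branch of the process into a well-founded induction. We instead fix the well-founded model in advance and look at a single node of the branch: the last one whose atoms are all true in that model. This node turns out to be a leaf, and its state is the model itself. The proof works from the definitions and depends on no cited theorem.

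## 1 Introduction

Probabilistic logic programs are usually given their meaning by a random experiment: one draws an ordinary logic program and computes its model (Sato 1995). Someone who models a causal domain tends to think of a different experiment, in which events happen one after another and each may enable further events. CP-logic, developed by Vennekens, Denecker and Bruynooghe (2009), formalizes this second picture by means of the probability trees of Shafer (1996). We refer to their paper as VDB. Its main theorem says that the two experiments give the same distribution.

Consider two servers. A burst of traffic overloads the first with probability 0.2, and an overloaded server overloads the other with probability 0.5. If the second server escapes overload, its backup succeeds with probability 0.9. Writing $A$ and $B$ for the two overloads, we obtain four causal laws:

$$
\begin{aligned}
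r_1&:\ (A:0.2). & \qquad r_3&:\ (A:0.5)\leftarrow B.\\
r_2&:\ (B:0.5)\leftarrow A. & \qquad r_4&:\ (\mathit{Backup}:0.9)\leftarrow\neg B.
\end{aligned}
$$

On the causal reading, the laws fire one at a time, and $r_4$ waits until $B$ can no longer be caused. The waiting is governed by the *potential*, a three-valued estimate of what may still happen. On the logic programming reading, each rule is kept independently with its stated probability, and we take the well-founded model of the rules that remain. Either way, the backup succeeds with probability 0.81.

To prove this agreement for all finite theories with an execution model, VDB study how the potential changes along a branch. They characterize it by an extremal property, deduce that it grows more precise from node to node, and assemble the successive potentials into a well-founded induction. A confluence theorem of Denecker and Vennekens (2007) then identifies the limit of that induction with the well-founded model.

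Our proof never compares two potentials. Fix the outcome of every law. This determines a branch of the tree, and also a program, with well-founded model $W$. Take the last node of the branch whose atoms are all true in $W$. The atoms that its potential rules out form an unfounded set, so they are false in $W$. If a law fired at this node, its body would therefore be true in $W$, and so would its effect, contrary to the choice of the node. The node is thus a leaf. At a leaf the potential decides every atom, so it equals $W$.

Sections 2 and 3 supply the definitions. Section 4 states the theorem and compares the two proofs, Section 5 reviews related work, and Section 6 concludes. Appendix A contains the complete proof.

## 2 Preliminaries

### 2.1 Some concepts from three-valued logic

We use Herbrand interpretations of a finite relational vocabulary, so there are finitely many ground atoms. Each predicate, and with it each atom, is either *exogenous* or *endogenous*. Throughout, we fix a *context* $X$, the set of exogenous atoms that are true.

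A *partial interpretation* $\nu$ makes each atom true ($\mathbf t$), false ($\mathbf f$) or unknown ($\mathbf u$). We consider only those that make the atoms of $X$ true and all other exogenous atoms false. If no atom is unknown, $\nu$ is *total*, and we identify it with its set of true atoms. For a set $F$ of endogenous atoms, $\nu[F:\mathbf f]$ is the result of making all atoms of $F$ false, whatever their previous values. The notation $\nu[p:\mathbf t]$ is analogous.

We write $\nu\le_p\nu'$ if every atom that is true or false in $\nu$ has the same value in $\nu'$. Total interpretations are maximal in this order. Sentences are evaluated by Kleene's rules: conjunction and universal quantification take the minimum under $\mathbf f<\mathbf u<\mathbf t$, their duals take the maximum, and negation exchanges $\mathbf t$ and $\mathbf f$. This evaluation is classical on total interpretations. By induction on sentences, it has the following monotonicity property.

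**(M)** If $\nu\le_p\nu'$, then a sentence that is true or false in $\nu$ has the same value in $\nu'$.

### 2.2 Some concepts from logic programming

A *program* is a finite set of rules $p\leftarrow\varphi$, with an endogenous atom $p$ as *head* and a first-order sentence $\varphi$ as *body*. Given a program, we call a set $F$ of endogenous atoms *unfounded in $\nu$* if every rule with its head in $F$ has a body that is false in $\nu[F:\mathbf f]$.

**Definition 1 (well-founded induction).** A *well-founded induction* of a program is a sequence $w_0,\dots,w_m$ of partial interpretations. In $w_0$ all endogenous atoms are unknown, and each $w_{i+1}$ has one of two forms:

- $w_i[p:\mathbf t]$, where $p$ is unknown in $w_i$ and is the head of a rule whose body is true in $w_i$;
- $w_i[U:\mathbf f]$, where $U$ is non-empty, is unfounded in $w_i$, and consists of atoms unknown in $w_i$.

The induction is *terminal* if neither kind of step applies to $w_m$. In that case, $w_m$ is the *well-founded model* of the program in $X$.

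Every step decides an unknown atom, so terminal inductions exist, and $w_i\le_p w_m$ for all $i$. Denecker and Vennekens (2007) showed that they all have the same last element, which for normal programs is the model of Van Gelder et al. (1991). We will not need this result, because our argument applies to each terminal induction separately.

VDB use the same definition, except that they allow transfinite sequences and do not require $p$ to be unknown or $U$ to be non-empty. With finitely many atoms this only adds repetitions: by (M), the bodies for a false atom stay false, so that atom is never derived.

## 3 The logic of probabilistic causal laws

The notions in this section are due to VDB.

### 3.1 Syntax

A *CP-law* $r$ has the form

$$(h_1:\alpha_1)\lor\dots\lor(h_n:\alpha_n)\leftarrow \mathit{body}(r).$$

Its *head atoms* $h_i$ are endogenous, its body is a first-order sentence, and the $\alpha_i$ are positive with sum at most 1. An omitted body counts as true. The law has $n+1$ *outcomes*. The $i$th disjunct *causes* $h_i$ and has probability $\alpha_i$. The *empty outcome* causes nothing and has probability $1-\sum_i\alpha_i$.

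A *CP-theory* $C$ is a finite multiset of CP-laws, whose copies we treat as distinct laws. A law with free variables abbreviates its finitely many ground instances.

### 3.2 Semantics

A theory is executed in a rooted tree. Every node $s$ carries a total interpretation $\mathcal I(s)$, and in every inner node one law $\mathcal E(s)$ *fires*. Let $\mathcal R(s)$ be the set of laws that have not fired in a proper ancestor of $s$.

**Definition 2 (potential).** Start from $\mathcal I(s)$. As long as some law in $\mathcal R(s)$ has a false head atom and a body that is not false, choose such a law and make its false head atoms unknown. The result is the *potential* $\nu_s$.

The restriction to $\mathcal R(s)$ is explicit in Appendix A.1 of VDB. That appendix also shows that the order of the choices is immaterial, but for our purposes any order will do. We use three facts, which describe the steps of the construction, its stopping condition, and the case in which it stops at once.

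**(P1)** The true atoms of $\nu_s$ are exactly those of $\mathcal I(s)$. In particular, $\nu_s\le_p\mathcal I(s)$.

**(P2)** If a law in $\mathcal R(s)$ has a head atom that is false in $\nu_s$, then its body is false in $\nu_s$.

**(P3)** If all laws in $\mathcal R(s)$ have bodies that are false in $\mathcal I(s)$, then $\nu_s=\mathcal I(s)$.

**Definition 3 (execution model).** Such a tree $\mathcal T$ is an *execution model* of $C$ in $X$ if the following conditions hold.

1. The root carries the interpretation $X$.
2. In an inner node $s$, the law $\mathcal E(s)$ belongs to $\mathcal R(s)$, and $s$ has one child for each of its outcomes. The edge to this child is labeled with the probability of the outcome. The child carries $\mathcal I(s)$ together with the atom, if any, that the outcome causes.
3. In an inner node $s$, the body of $\mathcal E(s)$ is true in $\nu_s$.
4. In a leaf $l$, all laws in $\mathcal R(l)$ have bodies that are false in $\mathcal I(l)$.

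The theory is *valid in $X$* if it has an execution model in $X$.

VDB phrase condition 3 as the requirement that the body be true in $\mathcal I(s)$ and not unknown in $\nu_s$. By (P1) and (M), this is the same condition.

No law fires twice on a branch, so $\mathcal T$ is finite. Let $\mathcal P(l)$ be the product of the labels on the path to a leaf $l$. The distribution of the final state is

$$\pi_{\mathcal T}(J)=\sum_{l\text{ a leaf},\ \mathcal I(l)=J}\mathcal P(l).$$

## 4 CP-logic and logic programs

### 4.1 The instance based semantics

A CP-theory can also be read as a Logic Program with Annotated Disjunctions, or LPAD (Vennekens et al. 2004).

**Definition 4 (selection, instance).** A *selection* $\sigma$ picks one outcome $\sigma(r)$ for every law $r$ of $C$. Its *instance* $C^\sigma$ is the program consisting of the rules $p\leftarrow\mathit{body}(r)$ for which $\sigma(r)$ causes $p$.

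We draw $\sigma$ at random by choosing the outcomes of the laws independently, with their stated probabilities.

**Definition 5 (soundness, $\mu_C^X$).** The theory $C$ is *sound in $X$* if every instance has a total well-founded model in $X$. In that case, $\mu_C^X(J)$ is the probability that the well-founded model of $C^\sigma$ is $J$.

### 4.2 Equivalence of the two semantics

The following is the main theorem of VDB (their Theorem 9).

**Theorem 1 (Equivalence).** *Let $C$ be a finite CP-theory that is valid in $X$. Then $C$ is sound in $X$, and $\pi_{\mathcal T}=\mu_C^X$ for every execution model $\mathcal T$ of $C$ in $X$.*

*Proof.* See Appendix A. ∎

The definition of $\mu_C^X$ does not mention $\mathcal T$. As in VDB, their uniqueness results (Theorems 2 and 6) therefore follow at once.

**Corollary 1 (Uniqueness).** *Any two execution models of a finite CP-theory in the same context define the same distribution.*

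**Example 1.** In the server theory, let $\sigma$ pick the empty outcome for $r_1$ and the non-empty outcome for every other law. Its instance is

$$\{\,B\leftarrow A,\quad A\leftarrow B,\quad \mathit{Backup}\leftarrow\neg B\,\}.$$

At the root, the potential leaves all three atoms unknown, and only $r_1$ can fire. Once it has fired without effect, the potential makes $A$ and $B$ false. These two atoms form an unfounded set of the instance, so they are false in its well-founded model too. Now $r_4$ fires, and the branch ends in $\{\mathit{Backup}\}$, which is that model.

### 4.3 Discussion

**What has been removed.** The proof in Appendices A.1 and A.2 of VDB has four ingredients that ours does without:

1. the characterization of $\nu_s$ as the most precise member of a family $O_s$ of partial interpretations;
2. the deduction from it that an atom false in one potential stays false in the next;
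3. the sequence $(K_j)$, which interleaves potentials with derivation steps, together with the verification that it is a well-founded induction of every instance extending a given partial selection;
4. the confluence theorem for well-founded inductions.

The first three serve to build an induction that keeps pace with the tree, and the fourth relates that induction to all others. We start from the end of an arbitrary terminal induction, so there is nothing to build or to relate. The only replacement is Proposition 1 below, an elementary fact about logic programs.

**Outcomes of probability zero.** The formal definitions of firing and of selections in VDB keep the empty outcome even if its probability is zero, and we have done likewise. One may also discard such outcomes from both trees and selections. Our proof then applies word for word.

VDB omit edges of probability zero for convenience. If one does this in the tree alone, soundness must be read as a statement about selections of positive probability. For example, the theory with laws $(a:1)$ and $(p:1)\leftarrow\neg a\land\neg p$ then has an execution model, although its probability-zero instance $\{p\leftarrow\neg a\land\neg p\}$ leaves $p$ unknown. The equality of distributions is unaffected.

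## 5 Related work

### 5.1 The equivalence theorem

The closest work is VDB itself. Besides the theorem and its definitions, we take two ideas from its proof: the association of selections with leaves, and the observation that a law whose selected atom is still false cannot yet have fired. Drawing all outcomes beforehand is also familiar as the principle of deferred decisions (Motwani and Raghavan 1995).

Earlier accounts of CP-logic appear in Vennekens et al. (2006) and in the thesis of Vennekens (2007). Our comparison is with the journal proof, and we have not examined the arguments in those accounts. We know of no later simplification. Vennekens (2013) cites VDB for uniqueness. Kiesel et al. (2023) and Habib et al. (2026) build on VDB in their work on counterfactuals, and the latter import the result about leaves directly from its Appendix A.2.

### 5.2 Unfounded sets and other processes

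Unfounded sets are due to Van Gelder et al. (1991). Their use to characterize models was developed by Leone et al. (1997) and, for bodies with aggregates, by Alviano et al. (2011). We claim no novelty for Proposition 1, which for normal programs is immediate from the fixpoint definition of Van Gelder et al. We prove it from Definition 1 so that the treatment of first-order bodies rests on no outside result.

Independence of the order of rule applications has also been proved for safe inductions (Denecker et al. 2017), for generative Datalog (Grohe et al. 2020), and for processes that apply the rules of a positive program repeatedly (Weitkämper 2026). These results concern other kinds of processes, and we do not use them.

## 6 Conclusions and future work

For a finite, valid CP-theory, the agreement of the two semantics comes down to one observation. If everything caused so far is true in the well-founded model of the selected instance, then the atoms ruled out by the potential form an unfounded set. Once this is used directly, the evolution of the potential no longer has to be analyzed.

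VDB name infinite theories and richer effects as desirable extensions of their language. We have not treated these, but an argument that asks so little of the potential may be a convenient starting point for them.

## Appendix A Proofs of the theorems

### A.1 Unfounded sets are false in the well-founded model

**Proposition 1.** *Let $w_0,\dots,w_m=W$ be a terminal well-founded induction of a program.*

*(a) If the body of a rule is true in $W$, then so is its head.*

*(b) If $F$ is unfounded in $W$, then $W[F:\mathbf f]=W$.*

*Proof.* (a) The head is not unknown, because the induction is terminal. Nor is it false: the step that made it false would have made the body false, and by (M) the body would still be false in $W$.

(b) No atom of $F$ is true in $w_0$. Suppose that none is true in $w_i$. Since $w_i\le_p W$, we then have $w_i\le_p W[F:\mathbf f]$. The bodies of rules with head in $F$ are false in $W[F:\mathbf f]$, so by (M) none of them is true in $w_i$. Hence no atom of $F$ is true in $w_{i+1}$.

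By induction, no atom of $F$ is true in $W$. Thus $W[F:\mathbf f]=W[U:\mathbf f]$, where $U$ consists of the atoms of $F$ that are unknown in $W$. It follows that $U$ is unfounded in $W$. Since the induction is terminal, $U$ is empty. ∎

### A.2 Each branch ends in the well-founded model

Let $\mathcal T$ be an execution model of $C$ in $X$. A selection $\sigma$ determines a branch of $\mathcal T$: in each inner node $s$, move to the child for the outcome $\sigma(\mathcal E(s))$. Let $l_\sigma$ be the leaf of this branch.

**Proposition 2.** *For every selection $\sigma$, every terminal well-founded induction of $C^\sigma$ ends in $\mathcal I(l_\sigma)$.*

*Proof.* Let the induction end in $W$. Let $s$ be the last node on the branch of $\sigma$ such that all atoms in $\mathcal I(s)$ are true in $W$. There is such a node, because the root carries $X$. Let $F$ be the set of endogenous atoms that are false in $\nu_s$. By (P1), the atoms true in $\nu_s$ are true in $W$, and they lie outside $F$. Therefore

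$$\nu_s\le_p W[F:\mathbf f].\tag{1}$$

Consider a rule $p\leftarrow\mathit{body}(r)$ of $C^\sigma$, where $\sigma(r)$ causes $p\in F$. If $r$ had fired above $s$, then $p$ would belong to $\mathcal I(s)$ and be true in $\nu_s$. So $r\in\mathcal R(s)$. By (P2), its body is false in $\nu_s$, and by (1) and (M) it is false in $W[F:\mathbf f]$. This shows that $F$ is unfounded in $W$. Proposition 1(b) now turns (1) into

$$\nu_s\le_p W.\tag{2}$$

Suppose that $s$ is an inner node. The body of $\mathcal E(s)$ is true in $\nu_s$, and hence in $W$ by (2) and (M). By Proposition 1(a), the atom caused by $\sigma(\mathcal E(s))$, if there is one, is true in $W$. All atoms of the next node on the branch are then true in $W$, which contradicts the choice of $s$.

So $s=l_\sigma$. By (P3) and (2), $\mathcal I(s)=\nu_s\le_p W$. Since $\mathcal I(s)$ is total, it equals $W$. ∎

### A.3 The two distributions coincide

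*Proof of Theorem 1.* Since $C$ is valid in $X$, it has an execution model in $X$. Let $\mathcal T$ be any such model. By Proposition 2, every instance $C^\sigma$ has the total well-founded model $\mathcal I(l_\sigma)$, so $C$ is sound in $X$.

For a leaf $l$, we have $l_\sigma=l$ exactly when $\sigma$ picks the outcomes on the path to $l$. These outcomes belong to distinct laws, so by independence $\Pr[l_\sigma=l]=\mathcal P(l)$. For every total interpretation $J$, we conclude that

$$\mu_C^X(J)=\Pr[\mathcal I(l_\sigma)=J]=\sum_{l\text{ a leaf},\ \mathcal I(l)=J}\mathcal P(l)=\pi_{\mathcal T}(J).\qquad∎$$
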